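\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath}
\usepackage{natbib}

\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\exc}{\mathrm{exc}}

\title{Computational Limits of Sparse Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exhaustive search detects a linear signal in $s$ out of $p$ Gaussian
covariates from order $s\log p$ observations, whatever their covariance.
Feasible methods need conditions on the design. Stability selection showed
that randomisation can weaken these conditions, and it is natural to ask
whether they can be removed at the price of a polynomially larger sample. We
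give a negative answer, conditional on the hardness of a noisy planted
constraint satisfaction problem. For every $K$, we construct Gaussian designs
with $p$ polynomial in $s$ on which no polynomial-time method can distinguish
a nearly noiseless $s$-sparse response from pure noise, given $s^K$
observations and the covariance matrix. The bound applies to arbitrary
predictors, to screening and to selection with error control. The best
earlier bound for unrestricted methods, also conditional, was of order $s^2$.
Our reduction is unconditional, and we prove that the planted problem resists
all polynomials of degree up to a power of $s$.
\end{abstract}

\section{Introduction}

High-dimensional regression rests on the idea that a response which depends
on few variables can be analysed with few observations. In a purely
statistical sense this holds for every design. The prediction error of best
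subset selection is governed by $s\log p/n$, where $s$ is the number of
relevant variables, $p$ the number of candidates and $n$ the sample size
\citep{rwy11}. But the search over subsets is not feasible, and the guarantees
for its substitutes restrict the correlations among the covariates.

Much effort has gone into relaxing these restrictions. Consistent selection
with the Lasso requires the irrepresentable condition \citep{zy06}.
\citet{mb10} replaced it with a condition on sparse eigenvalues, by perturbing
the penalty at random and retaining the variables which are chosen most often.
Their stability selection can be wrapped around any algorithm, and they
expected its benefits to extend well beyond the Lasso. Preconditioning and
data-dependent rescaling have since covered further classes of ill-conditioned
designs \citep{kkmr21,kkmr24}. If the support is drawn at random, as in the
experiments of \citet{mb10}, then a number of observations polynomial in $s$
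and $\log p$ is enough for prediction on essentially every design
\citep{cms25}.

We ask whether this development can reach every design and every support. The
evidence against it has been weak. For unrestricted polynomial-time methods,
the best conditional lower bound on the sample size is about $s^2$
\citep{kkmr24,bdt24}. Both \citet{kkmr24} and \citet{cms25} point out that
there is no accepted candidate for a Gaussian design on which vastly more
observations are needed.

We construct such designs. Under one computational assumption, no polynomial
in $s$ and $\log p$ is a sufficient sample size, even for deciding whether the
response depends on the covariates at all. The stability paths of any feasible
base procedure then look as they would for an unrelated response, although $s$
variables explain almost all of the variance.

Some unproved assumption is unavoidable, since best subset selection would be
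feasible if $\mathrm{P}=\mathrm{NP}$. Ours belongs to a well-studied family,
but its range of parameters is new, and we do not derive it from the planted
clique or a lattice conjecture. We support it with a lower bound for
low-degree polynomials, which is also the kind of evidence behind the $s^2$
bound.

\subsection{Preliminaries and examples}

We consider the linear model
\begin{equation}\label{model}
Y=X\beta+\sigma\varepsilon,\qquad \varepsilon\sim\mathcal{N}(0,I_n),
\end{equation}
where the $n$ rows of $X$ are independent $\mathcal{N}(0,\Sigma)$ vectors in
$\mathbb{R}^p$, independent of $\varepsilon$, and $\beta$ has $s$ non-zero
entries. The matrix $\Sigma$ is made available to the statistician, so it is
immaterial whether the covariates are standardised.

A procedure is \emph{efficient} if it is computed by randomised circuits of
size polynomial in the length of the input. This includes all polynomial-time
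algorithms. Real numbers are given to polynomially many digits. The
\emph{advantage} of a test between two distributions is the absolute
difference of its two rejection probabilities. We write $[a]=\{1,\ldots,a\}$
and denote unit vectors by $e_t$. For $x\in[L]^a$, the vector
$\e(x)\in\{0,1\}^{aL}$ is the concatenation of $e_{x_1},\ldots,e_{x_a}$.

As a first example, suppose that the standardised covariates have a
well-conditioned covariance matrix and that the signal has variance one. Then
$\|\beta\|_1=O(\sqrt s)$ and the Lasso predicts well. A difficult signal has
to be a small remainder, left over when $s$ large terms nearly cancel.

As a second example, plant one such cancellation among otherwise independent
covariates. This is the design of \citet{kkmr24} and \citet{bdt24}. If $s$
standardised variables sum to nearly zero, then two of them have a correlation
of order at least $1/s$, which becomes visible after about $s^2\log p$
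observations. Hence the correlations among the relevant variables cannot be
kept out of sight beyond $s^2$. They have to be imitated by the noise
variables.

\subsection{Outline}

Section~\ref{sec.main} contains the assumption, the evidence for it, the lower
bound and its consequences for selection and prediction. The designs are built
in Section~\ref{sec.constr}. Section~\ref{sec.disc} is a discussion, and the
proofs are in the Appendix.

\section{Undetectable sparse signals}\label{sec.main}

\subsection{Planted agreement}

The assumption concerns a discrete problem. We are given $m$ long lists of
random strings, and ask whether one string can be picked from each list such
that the picked strings agree in most of certain prescribed places.

\begin{definition}[Planted agreement]\label{def.pa}
Fix $\gamma\in(0,1/16]$ and an integer $C\ge4$. Let $m\le B$ be powers of two,
let $w$ be the largest power of two not exceeding $m^\gamma$, and let $L=B^C$.

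Draw $w^2$ independent uniform permutations of $[m]$ and cut each into
consecutive \emph{blocks} of length $w$. The resulting $mw$ blocks form the
\emph{layout}. A \emph{table} $T$ has a row $(i,x)$ for each $i\in[m]$ and
$x\in[L]$. This row holds a symbol $T(i,x,b)\in[B]$ for each of the $w^2$
blocks $b$ containing $i$.

In a \emph{null} table, all symbols are independent and uniform. For a
\emph{planted} table, draw a null table, uniform labels $x_i\in[L]$ for all
$i$ and uniform symbols $z_b\in[B]$ for all $b$, independently. Then,
independently for each pair with $i\in b$, overwrite $T(i,x_i,b)$ by $z_b$
with probability $1-w^{-2}$.
\end{definition}

The layout is always regarded as part of the table. The variables $x_i$ and
$z_b$ are not observed.

\begin{assum}[Hardness]\label{assum}
There are $\gamma$ and $C$ such that, along every sequence with $m\to\infty$
and $B\le m^{O(1)}$, every efficient test between null and planted tables has
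advantage tending to zero.
\end{assum}

This is a random constraint satisfaction problem on an expander, with
variables $z_b$ and with $L$ permitted tuples for each constraint $i$. Hardness
of such planted problems is a long-standing hypothesis
\citep{goldreich00,fpv15}. The closest relatives of Assumption~\ref{assum} are
the unbalanced expansion assumption of \citet{abw10} and the planted
hyperloop conjecture of \citet{bkr23}. In both, a few hyperedges of a random
hypergraph are made to cover unusually few vertices. The main difference is
that the size $w^2$ of our hyperedges grows with $m$. We also allow about one
corrupted symbol in each planted row, which makes the assumption weaker.

The usual way to examine such a hypothesis is through low-degree polynomials,
which capture subgraph counts, spectral methods and related procedures
\citep{hopkins18,kwb22}. Let $\mathcal{F}_D$ be the linear span of all
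functions which depend on at most $D$ rows of the table. It contains every
polynomial of degree $D$ in the indicators of the symbols.

\begin{theorem}[Low-degree bound]\label{theo.ld}
For every $\gamma\in(0,1/16]$ and $C\ge4$, the following holds with
probability $1-O(m^{-1/8})$ over the layout. For all $f\in\mathcal{F}_D$ with
$D\le\sqrt m$,
\[
\big(E_{\mathrm{planted}}f-E_{\mathrm{null}}f\big)^2\;\le\;\frac2m\,
\Var_{\mathrm{null}}(f),
\]
where the moments are conditional on the layout.
\end{theorem}

Bounds of this kind are evidence and not proof; they can be misleading for
problems with algebraic structure \citep{hw21}.

\subsection{The lower bound}

We compare two hypotheses. In both, $(\Sigma,\beta)$ is drawn from a prior
$\pi$, the design $X$ is drawn given $\Sigma$, and $(\Sigma,X,Y)$ is observed.
Under $P_1$, the response follows (\ref{model}). Under $P_0$, it is
$\mathcal{N}(0,(1+\sigma^2)I_n)$ and independent of $(\Sigma,X)$. Limits are
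taken as $s\to\infty$ through powers of two.

\begin{theorem}[No polynomial sample size suffices]\label{theo.main}
Fix $\gamma$ and $C$ as in Definition~\ref{def.pa} and an integer $K\ge1$. Let
$n=s^K$. There are constants $c,h$ and, for all large $s$, a dimension
$p\le s^c$ and a prior $\pi$ under which
\begin{itemize}
\item $\beta\in\{0,1\}^p$ has exactly $s$ non-zero entries,
\item the eigenvalues of $\Sigma$ lie in $[s^{-c},s^c]$, and
$1\le\beta^T\Sigma\beta\le1+1/s$,
\end{itemize}
such that the following holds for every sequence of noise levels
$\sigma\in[1/n,1]$.
\begin{enumerate}
\item[(i)] Any test between $P_0$ and $P_1$ with advantage $\delta$ yields a
test for planted agreement, for some $s/4\le m\le B\le s^c$, with advantage at
least $(\delta-o(1))/(2h)$. The new test calls the given one once and uses
$s^{O(1)}$ further operations.
\item[(ii)] Consequently, if Assumption~\ref{assum} holds for these $\gamma$
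and $C$, every efficient test between $P_0$ and $P_1$ has advantage $o(1)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Exhaustive search separates the hypotheses with $n_0=O(s\log p)=O(s\log s)$
observations. Under $P_0$, a given set of $s$ variables explains a quarter of
$\|Y\|_2^2$ with probability exponentially small in $n_0$, and there are at
most $p^s$ such sets. Under $P_1$, the true set explains a fraction of at least
$1/2-o_P(1)$.
\end{remark}

\begin{remark}
As $K$ is arbitrary and $p$ is polynomial in $s$, part (ii) excludes every
sample size of the form $s^{a}p^{o(1)}$ with fixed $a$. It also excludes every
sample size which is polynomial in $s$, $\log p$ and the logarithm of the
condition number of $\Sigma$.
\end{remark}

\subsection{Consequences for selection and prediction}

Detection asks for very little, so its failure carries over to the usual aims
of a regression analysis. For a set $A$ of variables, let $R^2(A)$ be the
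population fraction of the variance of the response which is explained by $A$.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{theo.main}(ii), the following statements hold
under $P_1$ for all efficient procedures.
\begin{enumerate}
\item[(a)] \emph{Error control.} If a selected set $\hat S$ satisfies
$P(\hat S\neq\emptyset)\le\alpha$ whenever the response is Gaussian noise
independent of the design, then $P_1(\hat S\ne\emptyset)\le\alpha+o(1)$.
\item[(b)] \emph{Screening.} If $\hat S$ is computed from $\Sigma$ and $n/2$
observations and has at most $o(n)$ elements, then $R^2(\hat S)=o_P(1)$.
\item[(c)] \emph{Prediction.} Let $\hat f$ be computed from $\Sigma$ and $n/2$
observations. It may be nonlinear, provided that it can be evaluated
efficiently. Its mean squared error on a new observation is at least
$1+\sigma^2-o_P(1)$, which the constant predictor $0$ attains.
\item[(d)] \emph{Fitted values.} If the noise variance in (\ref{model}) is
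taken to be $2$, every estimator $\hat\mu$ satisfies
$\|\hat\mu-X\beta\|_2^2/n\ge2/3-o_P(1)$. This is attained by $\hat\mu=Y/3$,
which ignores the design.
\end{enumerate}
\end{corollary}

Parts (a) and (b) apply to stability selection with any efficient base
procedure, any efficient randomisation and any polynomial number of
subsamples. If the threshold controls the familywise error rate, even just
under the global null hypothesis, then the power does not exceed the level
asymptotically. Giving up error control and keeping nearly $s^K$ variables
does not help. Some condition on the design, such as the sparse eigenvalue
assumption of \citet{mb10}, is therefore needed by every feasible method which
is to work for all supports.

\paragraph{Relation to other work.}
Strong hardness results are known when the output has to be a sparse vector
\citep{natarajan95,zwj14,fkt15,gvv24,lmw26}. They leave open that a dense or
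nonlinear predictor succeeds, and hence that the signal is easily detected.
Other lower bounds apply to particular estimators, namely those with separable
penalties \citep{zwj17} and the preconditioned Lasso \citep{kkmr21}. The
results of \citet{kkmr24} and \citet{bdt24} have neither restriction and are
the closest to ours. They assume that sparse principal component analysis with
a negative spike is hard, and they exclude sample sizes of order
$s^{2-\epsilon}$ up to logarithmic factors. Our assumption is different from
theirs, and we know of no implication between the two. There is no conflict
with \citet{cms25}, because our prior makes the support depend on $\Sigma$.

\section{Construction of the design}\label{sec.constr}

A regression vector with far more than $n^2$ random coefficients cannot be
detected from $n$ observations by any method. We will write such a vector $u$
as $W\beta$, where $\beta$ is $s$-sparse and the matrix $W$ discloses nothing
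about $u$ to an efficient observer. One may think of $W$ as an encryption of
$u$, in which the key $\beta$ is sparse and decryption is a matrix product.

\subsection{Splitting a unit vector}

The first step is to split a unit vector into a few random \emph{shares}, none
of which carries any information about it. The shares must add up over the real
numbers, and they must be generated from a seed with only polynomially many
values.

Let $\F_q$ be a finite field, let $k\ge1$ and put $J=3k$. A \emph{seed} is a
tuple $z=(v_1,\ldots,v_J)$ of vectors in $\F_q^k$, so there are $q^{3k^2}$
seeds. For $a\in\F_q^k$ and $0\le j\le J$, define the real vector
\[
N_j(a)=\sum_{c_1,\ldots,c_j\in\F_q}e_{a+c_1v_1+\cdots+c_jv_j},
\]
whose coordinates are indexed by $\F_q^k$. The $J(q-1)$ shares of a point
$t\in\F_q^k$ are
\begin{equation}\label{shares}
-N_{j-1}(t+cv_j),\qquad j\in[J],\quad c\in\F_q\setminus\{0\},
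\end{equation}
except that the constant vector $q^{J-k}\mathbf 1$ is added to the first of
them. Denote them by $F_1(t,z),F_2(t,z),\ldots$, and put $F_r(t,z)=0$ for
$r>J(q-1)$.

\begin{lemma}[Shares]\label{lem.share}
Let the seed $z$ be uniform. For each $r$, the distribution of $F_r(t,z)$ does
not depend on $t$. Moreover, $\sum_rF_r(t,z)=e_t$ with probability at least
$1-q^{-2k}$.
\end{lemma}

For $q=2$, the identity reads
\[
e_t=2^{J-k}\mathbf 1-e_{t+v_1}-(e_{t+v_2}+e_{t+v_2+v_1})-\cdots.
\]
We start from a constant and remove a point, a line, a plane and so on, until
only $t$ is left. Additive sharing of a unit vector is the basis of private
information retrieval and of distributed point functions \citep{cgks98,gi14}.
The device of removing the siblings along a path is borrowed from the
puncturing of pseudorandom functions \citep{bw13}.

\subsection{One layer}

A table has $mw$ blocks but only $m$ hidden labels. We use each block to encode
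one letter of a message $t\in[M]^{mw}$. Suppose that $q$ is a power of two and
\begin{equation}\label{param}
3k(q-1)\le w,\qquad q^k\ge\max\{M,mw\},\qquad B=q^{3k^2}.
\end{equation}
Identify the symbols $[B]$ with the seeds and $[M]$ with a subset of $\F_q^k$,
and restrict all shares to the coordinates in $[M]$.

\begin{center}
\fbox{\parbox{0.88\textwidth}{
Encoding matrix $A(T,t)$ for a table $T$ and a message $t\in[M]^{mw}$.
\begin{enumerate}
\item The rows come in $mw$ groups of size $M$, one for each block. The columns
come in $4m$ groups of size $L$.
\item For $i\in[m]$, consider column $x$ of group $i$. On the rows of a block
$b$ in which $i$ has position $r$, it equals $F_r(t_b,T(i,x,b))$. On blocks
not containing $i$, it is zero.
\item Each of the other $3m$ groups lists all \emph{corrections} in a fixed
order, padded with zero columns. A correction vanishes outside the rows of one
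block, and there it is a difference of two vectors of the form $F_r(a,z)$ with
$r\in[w]$, $a\in[M]$, $z\in[B]$.
\end{enumerate}}}
\end{center}

The corrections do not depend on $t$ and include the zero vector. Their number
is at most $mw(wMB)^2\le q^{4k}B^2\le B^4\le L$, so they fit into one group.

\begin{lemma}[Encoding]\label{lem.enc}
Under (\ref{param}), the matrix $A(T,t)$ can be computed in time polynomial in
$L$, and its entries are integers of absolute value at most $2B$.
\begin{enumerate}
\item[(i)] If $T$ is null, the distribution of $A(T,t)$ does not depend on $t$.
\item[(ii)] If $T$ is planted then, for each $t$ and with probability at least
$1-2/m$, there is a \emph{key} $x\in[L]^{4m}$ with $A(T,t)\,\e(x)=\e(t)$. It
can be computed efficiently from $T$, $t$ and the hidden labels and symbols.
\end{enumerate}
\end{lemma}

The planted rows use a common seed in each block, so their shares fit
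together. Their columns are correlated, as they must be. However, every list
contains many other rows which use the same seed in any one block, and these
provide the imitation called for in the introduction.

\subsection{Stacking the layers}\label{subsec.stack}

A key has the same form as a message, but it is shorter by a factor $w/4$. It
can thus be the message of another layer, and the product of the encoding
matrices decodes all layers at once. This is the classical way of extending
the output of a pseudorandom generator, and we analyse it with the
corresponding hybrid argument \citep{goldreich01}.

Fix $\gamma,C,K$, and choose an integer $h$ with $(1+\gamma/2)^h\ge6K$. Put
\[
m_1=s/4,\qquad m_{\ell+1}=m_\ell w_\ell/4\quad(\ell\in[h]),\qquad d=4m_{h+1},
\]
where $w_\ell$ is the block length belonging to $m_\ell$. For large $s$ we have
$m_\ell^{1+\gamma/2}\le m_{\ell+1}\le m_\ell^{1+\gamma}$, and hence
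$n^3\le d\le s^{O(1)}$. Let $q$ be the largest power of two with $q^2\le w_1$,
so that $q\ge s^{\gamma/3}$ for large $s$. Put $L_{h+1}=2$. For
$\ell=h,\ldots,1$, let $k_\ell$ be the least integer with
$q^{k_\ell}\ge\max\{L_{\ell+1},d\}$, and put
\[
B_\ell=q^{3k_\ell^2},\qquad L_\ell=B_\ell^C .
\]
By downward induction, each $k_\ell$ is bounded by a constant depending only on
$\gamma,C,K$, and $L_\ell\le s^{O(1)}$. For large $s$, it follows that
$3k_\ell(q-1)\le q^2\le w_\ell$. Thus (\ref{param}) holds in layer $\ell$ with
$M=L_{\ell+1}$. Finally, let $p=sL_1$ and $\tau=1/(n^2s)$.

\begin{center}
\fbox{\parbox{0.88\textwidth}{
The prior $\pi$.
\begin{enumerate}
\item Draw $x^{(h+1)}$ uniformly from $[2]^d$. Let
$u=G\,\e(x^{(h+1)})\in\{-1,1\}^d$, where the $d\times2d$ matrix $G$ replaces
each consecutive pair of coordinates by its difference.
\item For $\ell=h,\ldots,1$, draw an independent planted table $T_\ell$ with
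parameters $m_\ell,B_\ell$. Put $A_\ell=A(T_\ell,x^{(\ell+1)})$ and let
$x^{(\ell)}$ be the key from Lemma~\ref{lem.enc}. If its construction fails,
use a fixed element of $[L_\ell]^{4m_\ell}$ instead.
\item Put $W=GA_h\cdots A_1$, $\;\Sigma=W^TW/d+\tau^2I_p$ and
$\beta=\e(x^{(1)})$.
\end{enumerate}
Then $\pi$ is the distribution of $(\Sigma,\beta)$ given that no layer fails.}}
\end{center}

If no layer fails, then $W\beta=u$. The term $\tau^2I_p$ only serves to make
the covariance non-singular.

\section{Discussion}\label{sec.disc}

Subsampling and random perturbation enlarge the class of designs on which
feasible variable selection works. Under Assumption~\ref{assum}, neither they
nor any other efficient device can enlarge it to all Gaussian designs. The
failure already occurs for the global null hypothesis, with known covariance
and an almost noiseless response.

Two questions remain. The first is whether Assumption~\ref{assum} can be
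replaced by a more established one. The second concerns the dependence on $p$.
Our exponent $c$ grows quickly with $K$, so the lower bound is an arbitrarily
large power of $s$ but only a small power of $p$. We do not show that efficient
methods need nearly $p$ observations.

\section{Appendix}

\subsection{Proof of Theorem~\ref{theo.ld}}

For $U\subseteq[m]$, let $\exc(U)=\sum_b(|b\cap U|-1)_+$, where the sum is over
all blocks. We first show that small sets rarely meet a block twice.

\begin{lemma}\label{lem.exp}
With probability $1-O(m^{-1/8})$, the layout satisfies $\exc(U)\le2|U|$ for all
$U$ with $|U|\le\sqrt m$.
\end{lemma}
\emph{Proof.} Let $m$ be large and fix $U$ of size $j\le\sqrt m$. In each of
the $w^2$ permutations, reveal the positions of the members of $U$ one by one.
Then $\exc(U)$ counts how many of these $w^2j$ steps land in a block which
already holds a member of $U$. Given the past, a step does so with probability
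at most $jw/(m-j)\le2jw/m$. Hence
\[
P(\exc(U)\ge2j)\le\binom{w^2j}{2j}\Big(\frac{2jw}{m}\Big)^{2j}
\le\Big(\frac{ew^3j}{m}\Big)^{2j}.
\]
There are at most $(em/j)^j$ sets of size $j$. Using $w^6\le m^{3/8}$, the
probability that one of them violates the claim is at most
$(e^3w^6j/m)^j\le(e^3m^{-1/8})^j$. Summing over $j\ge1$ gives the result.
\hfill$\Box$

\medskip
Fix a layout as in Lemma~\ref{lem.exp} and identify $[B]$ with the cyclic group
$\mathbb{Z}_B$. For an array $a=(a(i,x,b))$ with entries in $\mathbb{Z}_B$, let
\[
\chi_a(T)=\omega^{\sum_{i,x,b}a(i,x,b)T(i,x,b)},
\]
where $\omega$ is a primitive $B$-th root of unity. These characters are
orthonormal under the null distribution, and $\mathcal{F}_D$ is spanned by
those for which $a$ has at most $D$ non-zero rows. By the Cauchy--Schwarz
inequality, it suffices to show that the sum of
$|E_{\mathrm{planted}}\chi_a|^2$ over all such $a\ne0$ is at most $2/m$.

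Given the hidden labels, all rows other than the rows $(i,x_i)$ are uniform and
independent of the rest. The conditional mean of $\chi_a$ therefore vanishes
unless every non-zero row of $a$ is a planted row. In particular, the non-zero
rows must be of the form $(i,y_i)$, $i\in U$, with distinct indices $i$. They
are all planted with probability $L^{-|U|}$. On this event, averaging over the
corruptions and over the symbols $z_b$ gives the conditional mean
\[
(1-w^{-2})^{\|a\|_0}\prod_b\mathbf 1\Big\{\sum_{i\in b\cap U}a(i,y_i,b)=0\Big\},
\]
where $\|a\|_0$ is the number of non-zero entries. For a given $U$ there are
$L^{|U|}$ choices of the $y_i$, and for each choice at most $B^{\exc(U)}$ arrays
have all block sums zero. The sum in question is thus at most
\[
\sum_{1\le|U|\le D}L^{-|U|}B^{\exc(U)}
\le\sum_{j\ge1}\Big(\frac{mB^2}{L}\Big)^j\le\sum_{j\ge1}m^{-j}\le\frac2m,
\]
where we used $L\ge B^4\ge m^2B^2$. \hfill$\Box$

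\subsection{Proofs of Lemmas~\ref{lem.share} and \ref{lem.enc}}

\emph{Proof of Lemma~\ref{lem.share}.} The share in (\ref{shares}) is a fixed
function of $(v_1,\ldots,v_{j-1},t+cv_j)$. Since $c\ne0$, this tuple is uniform
on $(\F_q^k)^j$ for every $t$. This proves the first claim.

Separating the terms of $N_j(t)$ according to the value of $c_j$ gives
\[
N_j(t)=N_{j-1}(t)+\sum_{c\ne0}N_{j-1}(t+cv_j).
\]
The shares therefore sum to $N_0(t)-N_J(t)+q^{J-k}\mathbf 1$, and $N_0(t)=e_t$.
If $v_1,\ldots,v_J$ span $\F_q^k$, then every point has exactly $q^{J-k}$
representations as $t+\sum_jc_jv_j$, so that $N_J(t)=q^{J-k}\mathbf 1$. If they
do not span, they are all annihilated by one of fewer than $q^k$ non-zero
linear forms. This has probability at most $q^{k-J}=q^{-2k}$. \hfill$\Box$

\medskip\noindent
\emph{Proof of Lemma~\ref{lem.enc}.} Each $N_j(a)$ is a sum of at most
$q^J\le B$ unit vectors. This gives the bounds on the entries and on the
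running time.

For (i), condition on the layout. Each piece $F_r(t_b,T(i,x,b))$ of the matrix
uses its own symbol of the table. In a null table these symbols are independent
and uniform. The pieces are then independent, and by Lemma~\ref{lem.share} none
of their distributions depends on $t$. Nor do the remaining entries depend on
$t$.

For (ii), consider two events. The first is that $\sum_rF_r(t_b,z_b)=e_{t_b}$
for every block $b$. By Lemma~\ref{lem.share} and (\ref{param}), it fails with
probability at most $mwq^{-2k}\le1/m$. The second is that at most $3m$ pairs
$(i,b)$ with $i\in b$ have $T(i,x_i,b)\ne z_b$. The number of pairs which are
not overwritten is binomial with mean $m$ and variance at most $m$. By
Chebyshev's inequality, the second event fails with probability at most
$1/(4m)$.

Suppose that both events occur. In column group $i\in[m]$, choose the hidden
label $x_i$. For each pair with $T(i,x_i,b)\neq z_b$, where $i$ has position
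$r$ in $b$, use one of the $3m$ further groups to choose the correction
$F_r(t_b,z_b)-F_r(t_b,T(i,x_i,b))$ on block $b$. Choose a zero column in all
remaining groups. On the rows of block $b$, the chosen columns sum to
$\sum_{r=1}^wF_r(t_b,z_b)$. As $J(q-1)\le w$, this sum includes all shares and
equals $e_{t_b}$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{theo.main}}

We need the fact that a dense random signal is statistically undetectable. The
second moment calculation is standard \citep{itv10}, and we include it because
the noise level may tend to zero. Throughout, $\Phi$ is an $n\times d$ matrix
and $\Xi$ an $n\times p$ matrix of standard normal entries, and
$Y^\circ\sim\mathcal{N}(0,(1+\sigma^2)I_n)$. These objects and $\varepsilon$
are independent of each other, of $u$ and of all tables. Put
\[
\tilde Y=\Phi u/\sqrt d+\sigma\varepsilon .
\]

\begin{lemma}\label{lem.dense}
Let $u$ be uniform on $\{-1,1\}^d$, where $d\ge n^3$, and let
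$\sigma\in[1/n,1]$. Then the total variation distance between
$(\Phi,\tilde Y)$ and $(\Phi,Y^\circ)$ tends to zero as $n\to\infty$.
\end{lemma}
\emph{Proof.} Divide the responses by $\sqrt{1+\sigma^2}$ and put
$\rho^2=1/(1+\sigma^2)$. A row of $(\Phi,Y^\circ)$ is then standard normal.
Given $u$, a row of $(\Phi,\tilde Y)$ is centred normal with covariance
$I+\Gamma_u$, where $\Gamma_u=\rho(ve_{d+1}^T+e_{d+1}v^T)$ and
$v=(u/\sqrt d,0)$. Since $\Gamma_u$ has operator norm $\rho<1$, the inner
product of the likelihood ratios for $u$ and $u'$ is the Gaussian integral
\[
\det(I-\Gamma_u\Gamma_{u'})^{-1/2}=(1-\rho^2Z)^{-1},\qquad Z=u^Tu'/d .
\]
The chi-squared divergence between the two distributions is therefore
$E(1-\rho^2Z)^{-n}-1$, where $Z$ is a mean of $d$ independent random signs.

For $Z\le1/2$ we have $(1-\rho^2Z)^{-n}\le e^{2n|Z|}\le1+2n|Z|e^{2n|Z|}$. The
event $Z>1/2$ has probability at most $e^{-d/8}$, and on it
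$(1-\rho^2Z)^{-1}\le1+\sigma^{-2}\le2n^2$. Using the Cauchy--Schwarz inequality
with $EZ^2=1/d$ and $Ee^{4n|Z|}\le2e^{8n^2/d}$, the divergence is at most
\[
2nd^{-1/2}\big(2e^{8n^2/d}\big)^{1/2}+(2n^2)^ne^{-d/8}.
\]
This tends to zero because $d\ge n^3$. \hfill$\Box$

\medskip
We turn to the theorem. The vector $\beta=\e(x^{(1)})$ has $4m_1=s$ entries
equal to one. Under $\pi$ we have $W\beta=u$, and so
$\beta^T\Sigma\beta=1+\tau^2s$. The matrix $W$ is a product of $h+1$ matrices
whose dimensions and entries are bounded by $s^{O(1)}$. The eigenvalues of
$\Sigma$ thus lie between $\tau^2$ and $s^{O(1)}$. This verifies the listed
properties of $\pi$.

For $j=0,\ldots,h$, define an experiment $H_j$ as follows. Generate $u$ and the
layers $\ell>j$ as in Section~\ref{subsec.stack}, without conditioning on
success. For $\ell\le j$, let $A_\ell$ be the encoding of a fixed message with
an independent null table. Form $W$ and $\Sigma$ as before, put
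\[
X=\Phi W/\sqrt d+\tau\Xi,
\]
and output $(\Sigma,X,\tilde Y)$. Let $H_j^\circ$ be the same experiment with
output $(\Sigma,X,Y^\circ)$. Given $W$, the rows of $X$ are independent
$\mathcal{N}(0,\Sigma)$ vectors. We compare neighbours in the chain
\begin{equation}\label{chain}
P_1,\;H_0,\;H_1,\;\ldots,\;H_h,\;H_h^\circ,\;\ldots,\;H_1^\circ,\;H_0^\circ,\;P_0 .
\end{equation}

\emph{The two ends.} By Lemma~\ref{lem.enc}(ii), some layer of $H_0$ fails with
probability at most $2h/m_1=o(1)$. Conditional on no failure, $H_0^\circ$ is
exactly $P_0$. Under the same conditioning, $P_1$ is obtained from $H_0$ by
replacing $\tilde Y$ with
\[
X\beta+\sigma\varepsilon=\tilde Y+\tau\Xi\beta .
\]
Given everything except $\varepsilon$, this is a shift of a Gaussian vector.
The expected Kullback--Leibler divergence is
\[
\frac{\tau^2E\|\Xi\beta\|_2^2}{2\sigma^2}=\frac{\tau^2ns}{2\sigma^2}\le\frac1{2ns}.
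\]
By Pinsker's inequality, the total variation distance between $P_1$ and $H_0$
is $o(1)$, as is that between $H_0^\circ$ and $P_0$.

\emph{The middle.} In $H_h$ and $H_h^\circ$, the pair $(W,\Xi)$ is independent
of $(u,\Phi,\varepsilon,Y^\circ)$. The two outputs arise by applying the same
random map to $(\Phi,\tilde Y)$ and to $(\Phi,Y^\circ)$. By
Lemma~\ref{lem.dense}, their total variation distance is $o(1)$.

\emph{The remaining links.} A test with advantage $\delta$ between $P_0$ and
$P_1$ must now have advantage at least $(\delta-o(1))/(2h)$ on one of the other
$2h$ links of (\ref{chain}). Suppose that this link joins $H_{j-1}$ and $H_j$.
Given a table $T$ with parameters $m_j,B_j$, proceed as follows.
\begin{enumerate}
\item Generate $u$ and the layers $h,\ldots,j+1$, together with their keys. In
particular, $x^{(j+1)}$ is known.
\item Put $A_j=A(T,x^{(j+1)})$.
\item Generate $A_{j-1},\ldots,A_1$ from null tables and the fixed messages.
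\item Form $(\Sigma,X,\tilde Y)$ and apply the given test.
\end{enumerate}
No step uses the hidden labels or symbols of $T$. If $T$ is planted, the data
have the distribution $H_{j-1}$. If $T$ is null, Lemma~\ref{lem.enc}(i) shows
that, conditional on the first step, $A_j$ is distributed as the encoding of a
fixed message. The data then have the distribution $H_j$. We have obtained a
test for planted agreement with the required advantage. For a link between
$H_{j-1}^\circ$ and $H_j^\circ$, use $Y^\circ$ in the last step.

All steps take $s^{O(1)}$ operations. Working with finitely many digits causes
no difficulty. Given $W$ and $u$, each entry of $X$, $\tilde Y$ and $Y^\circ$ is
Gaussian with variance at least $\tau^2$, so the rounded data can be simulated
in polynomial time up to an exponentially small total variation error. This
proves (i). Since $m_j\ge s/4$ and $B_j\le s^{O(1)}$, Assumption~\ref{assum}
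applies to the resulting sequence of tests, and (ii) follows. \hfill$\Box$

\subsection{Proof of Corollary~\ref{cor}}

Part (a) is Theorem~\ref{theo.main}(ii) for the test which rejects if
$\hat S\ne\emptyset$. In each of the other parts, suppose that the claim fails
by a fixed margin $\delta>0$, with probability at least $\delta$, along a
subsequence. We give an efficient test whose rejection probability is $o(1)$
under $P_0$ and at least $\delta-o(1)$ under $P_1$, which is a contradiction.
In (b) and (c), the test uses the $n/2$ observations which the procedure has
not seen, and we condition on $(\Sigma,\beta)$ and on the output of the
procedure.

(b) Reject if least squares on $\hat S$ explains a fraction of more than
$\delta/2$ of the sum of squared responses. Under $P_0$, this fraction has mean
at most $2|\hat S|/n=o(1)$. Under $P_1$, it is at least the squared uncentred
sample correlation between the response and its best linear predictor from
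$\hat S$. These two variables are jointly Gaussian, so the squared correlation
is $R^2(\hat S)+o_P(1)$.

(c) Write $(x,y)$ for a new observation. We are supposing that
$E(y-\hat f(x))^2\le1+\sigma^2-\delta\le Ey^2-\delta$. As $y$ is centred normal
with variance at most $3$, there is a constant $t=t(\delta)$ with
$E(|y|-t)_+^2\le\delta/2$. Let $g$ be $\hat f$ truncated to $[-t,t]$. Then
\[
(y-g(x))^2\le(y-\hat f(x))^2+(|y|-t)_+^2 ,
\]
and so $2yg(x)-g(x)^2$ has mean at least $\delta/2$. Under $P_0$, its mean is
at most zero. Its variance is bounded under both hypotheses. Reject if its
average over the unseen observations exceeds $\delta/4$.

(d) Apply Theorem~\ref{theo.main} with $\sigma=1$. Draw an independent
$\xi\sim\mathcal{N}(0,I_n)$, put $Y_\pm=Y\pm\xi$, and compute $\hat\mu$ from
$(\Sigma,X,Y_+)$. Reject if $\|Y_--\hat\mu\|_2^2/n<8/3-\delta/2$.

Under $P_1$, the vectors $Y_+-X\beta$ and $Y_--X\beta$ are independent
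$\mathcal{N}(0,2I_n)$. On the event $\|\hat\mu-X\beta\|_2^2/n\le2/3-\delta$,
the statistic is therefore at most $8/3-\delta+o_P(1)$. Under $P_0$, the
conditional distribution of $Y_-$ given $(\Sigma,X,Y_+,\hat\mu)$ is
$\mathcal{N}(Y_+/3,(8/3)I_n)$. The statistic is then stochastically at least
$(8/3)\chi^2_n/n=8/3+o_P(1)$.

Finally, with noise variance $2$ and signal variance $1+o(1)$, the error of
$Y/3$ converges to $(2/3)^2+2/9=2/3$. \hfill$\Box$

\end{document}
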